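# A short proof of recursive feasibility for packetized MPC over lossy networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the packetized multi-horizon model predictive controller of Mingoia, Pezzutto, Barbosa and Umsonst for constrained linear plants. Their main theorem states that, after one successful round trip with a feasible problem, no pattern of packet losses can cause infeasibility or a constraint violation. We prove it by one short induction: each control packet determines an infinite admissible path, and the plant and the estimator never leave these paths. The same observation gives a self-contained proof of their tracking theorem. That result assumes a uniform horizon, standard weights, infinitely many round trips, a tightened terminal set, and a constant reference admissible for that set. We correct a few indices and signs in the printed protocol, and specify the estimator when the sending period exceeds the buffer length.

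## I. Introduction

Moving a controller to the cloud places a lossy link inside the feedback loop. Model predictive control (MPC) can ride out losses by sending several inputs at once. Without acknowledgments, however, the controller may plan from a state that the plant is not in.

Prediction consistency, introduced in [4], rules this out. Pezzutto et al. [2] obtain constraint satisfaction under arbitrary losses by combining a consistency test with a local backup law, and [3] extends their scheme to disturbed plants. Mingoia et al. [1] add a multi-horizon prediction model and a reduced sending rate. Their feasibility proof first establishes consistency from explicit solution formulas. It then constructs a candidate solution in each of three network cases, and splits the last case according to the length of the outage. For tracking, [1] refers to the proof in [2], and so does [3]. Our description of [2] follows these two papers.

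This note gives a simpler proof of the guarantees in [1]. We extend each packet to an infinite path, so that running out of buffered inputs is no longer a separate event. We then show that the plant is always on the path of the packet in use. This single statement yields feasibility, consistency and constraint satisfaction. It needs no solution formula, no separate consistency result and no bookkeeping of outage lengths, and only one candidate solution is ever constructed. For a uniform horizon and the usual tightened terminal set, the cost remaining along the path then proves tracking. No outside result is used in the proofs.

The ingredients have precedents. Infinite predictions are standard in dual-mode MPC [6]. Beger and Hirche [5] accept a packet when it was predicted from the sequence that the plant is executing, and our induction shows that the time-stamp test of [1] enforces this rule. Moving the artificial steady state slightly toward the reference is the usual device of MPC for tracking [7], [8]. The controller and both theorems are due to [1]; our contribution is the argument.

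Sections II and III fix the setting. Section IV introduces paths, and Section V states the protocol and proves the theorems. Section VI shows by example why two of our readings of [1] are needed.

*Notation:* We write $\|v\|_M^2=v^TMv$, and $n\mid t$ means that $n$ divides $t$. The order on symmetric matrices is denoted by $\preceq$.

## II. Problem Definition

The plant is
$$x_{t+1}=Ax_t+Bu_t, \tag{1}$$
and its state and input must remain in polyhedra $\mathcal X$ and $\mathcal U$. A local actuator measures $x_t$ and exchanges packets with a remote controller.

We set $\theta_t=1$ if the control packet $U_t$ reaches the actuator by time $t$, and $\gamma_t=1$ if the plant packet $X_t$ reaches the controller in time to compute $U_{t+1}$. Both variables are zero otherwise. Each side transmits once every $n\ge1$ steps, so that
$$\theta_t=0\ \text{ unless } n\mid t,\qquad \gamma_{t-1}=0\ \text{ unless } n\mid t. \tag{2}$$
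A *round trip* occurs at time $t$ if $\gamma_{t-1}=\theta_t=1$.

**Assumption 1.** Round trips occur infinitely often.

All arguments below concern one fixed realization of the losses.

**Problem 1.** Show that the scheme of [1] keeps its optimization problem feasible and the plant within its constraints, and that with a uniform horizon it tracks admissible constant references.

## III. Preliminaries

### A. Multi-horizon prediction

A horizon $H=[h_1,h_2,\dots]$ has $N=\sum_i h_i$ steps: first $h_1$ steps of length one, then $h_2$ steps of length two, and so on [9]. Let $i(k)$ be the length of step $k\in\{0,\dots,N-1\}$, and write $h=h_1\ge1$. The input is held constant within a step, so a step of length $i$ has the matrices
$$A_i=A^i,\qquad B_i=\sum_{j=0}^{i-1}A^jB. \tag{3}$$
The horizon is *uniform* if $H=[N]$, that is, if $h=N$.

### B. Steady states

A *steady-state pair* $(\bar x,\bar u)$ satisfies $\bar x=A\bar x+B\bar u$. For a fixed gain $K$, the auxiliary law is
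$$\kappa(x,\bar x,\bar u)=\bar u+K(\bar x-x). \tag{4}$$
Under this law, the triple $w=(x,\bar x,\bar u)$ evolves by the linear map $A_ew=(Ax+B\kappa(w),\bar x,\bar u)$.

## IV. Multi-horizon MPC for Tracking

Given a state $x$ and a reference $r$, the problem $\mathcal P(x,r)$ of [1] minimizes
$$\sum_{k=0}^{N-1}i(k)\Big(\|z_k-\bar x\|_Q^2+\|v_k-\bar u\|_R^2\Big)+\|z_N-\bar x\|_P^2+\|\bar x-r\|_T^2$$
over states $z_k$, inputs $v_k$ and steady-state pairs $(\bar x,\bar u)$, subject to $z_0=x\in\mathcal X$ and
$$z_{k+1}=A_{i(k)}z_k+B_{i(k)}v_k\in\mathcal X,\quad v_k\in\mathcal U\qquad(0\le k<N), \tag{5a}$$
$$(z_h,\bar x,\bar u)\in\mathcal O. \tag{5b}$$
The constraints do not involve $r$.

To define $\mathcal O$, let $\mathcal X^{(2)}$ be the set of $z_h\in\mathcal X$ from which (5a) can be met for $h\le k<N$. For a uniform horizon, $\mathcal X^{(2)}=\mathcal X$. Put
$$W=\{w=(x,\bar x,\bar u):\ x\in\mathcal X^{(2)},\ \kappa(w)\in\mathcal U\}.$$
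We allow any terminal set with
$$A_e\mathcal O\subseteq\mathcal O\subseteq W. \tag{6}$$
The largest one is $\mathcal O_\infty=\{w: A_e^kw\in W\ \forall k\ge0\}$. Since $A_e$ does not change $(\bar x,\bar u)$, condition (6) also holds for the *tightened* set
$$\mathcal O=\{(x,\bar x,\bar u)\in\mathcal O_\infty:\ (\bar x,\bar u)\in\mathcal S\}, \tag{7}$$
where $\mathcal S$ is a polyhedron of steady-state pairs at positive distance from the complement of $\mathcal X\times\mathcal U$. The usual approximation of $\mathcal O_\infty$, to which [1] refers, has this form. There, the origin is interior to $\mathcal X\times\mathcal U$, and $\mathcal S$ consists of the steady-state pairs in $\lambda(\mathcal X\times\mathcal U)$ for some $\lambda\in(0,1)$; see [3], [7].

A feasible point of $\mathcal P(x,r)$ defines a *control law* for all $k\ge0$:
$$\mu_k(\xi)=\begin{cases}v_k,&k<h,\\ \kappa(\xi,\bar x,\bar u),&k\ge h.\end{cases} \tag{8}$$
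Its *path* is the infinite trajectory given by $\xi_0=x$, $\nu_k=\mu_k(\xi_k)$ and $\xi_{k+1}=A\xi_k+B\nu_k$.

**Proposition 1.** *Along a path, $\xi_j\in\mathcal X$ and $\nu_j\in\mathcal U$ for all $j\ge0$. Moreover, for every $j\geq 0$ and every $r'$, the problem $\mathcal P(\xi_j,r')$ has a feasible point with the same steady-state pair and with first inputs $\nu_j,\dots,\nu_{j+h-1}$.*

*Proof.* Up to step $h$, the path is the prediction in (5a). From step $h$ on, the triple $(\xi_k,\bar x,\bar u)$ evolves by $A_e$, so it stays in $\mathcal O\subseteq W$. This gives the constraints. Hence the window from $j$ to $j+h$ satisfies (5b) and the first $h$ steps of (5a). It ends in $\mathcal X^{(2)}$, so the remaining steps can be completed. ∎

## V. Bandwidth-aware Control over Lossy Networks

### A. Information sent over the network

At each *sending time* $\sigma$, that is, whenever $n\mid\sigma$, the controller solves $\mathcal P(\hat x_\sigma,r_\sigma)$. Here $\hat x_\sigma$ is the estimate written $\hat x_{\sigma|\sigma-1}$ in [1]. As in [1], a feasible problem is taken to return a minimizer, although any feasible point suffices for Theorem 1.

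The packet $U_\sigma$ carries the first $h$ inputs, the pair $(\bar x_\sigma,\bar u_\sigma)$, and the stamp $q_\sigma=\max\{\tau<\sigma:\gamma_\tau=1\}$. We write $\mu^\sigma_t$ and $\xi^\sigma_t$, for $t\ge\sigma$, for its control law and its path with the clock started at $\sigma$. In particular, $\xi^\sigma_\sigma=\hat x_\sigma$.

The packet $X_t$ carries $x_t$ and the index $s_t$ of the control packet in use.

### B. Cloud components

When $X_t$ arrives, the estimator can reconstruct $u_t$ and predict exactly. Otherwise it supposes that the latest control packet is being executed. With $\hat t=t-(t\bmod n)$,
$$\hat x_{t+1}=\begin{cases}Ax_t+Bu_t=x_{t+1},&\gamma_t=1,\\ A\hat x_t+B\mu^{\hat t}_t(\hat x_t),&\gamma_t=0.\end{cases} \tag{9}$$

### C. Local components

The actuator accepts $U_t$ if all control packets sent after time $q_t$ have arrived. Thus $\Theta_t=0$ unless $n\mid t$, in which case
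$$\Theta_t=\theta_{q_t+1}\,\theta_{q_t+1+n}\cdots\theta_t. \tag{10}$$
It then sets
$$s_t=\begin{cases}t,&\Theta_t=1,\\ s_{t-1},&\Theta_t=0,\end{cases}\qquad\quad u_t=\mu^{s_t}_t(x_t). \tag{11}$$

*Remark 1 (relation to the printed protocol).* We read [1] as follows.

1. The sending phases in its Algorithm 1 and in its text differ from the phase in its Theorem 1. We use (2), which is the phase that the theorem requires.
2. The index $s_t$ is updated before $u_t$ is chosen, as in [3, (22)]. The update in [1] has $s_{t+1}$ on the left.
3. The gain $K$ has the sign of [1, (8)] throughout. The sign is reversed in [1, (26)] and in its Assumption 3.
4. The estimator in [1, (22)] uses entry $t\bmod n$ of the latest input sequence. For $n\le h$, this is exactly (9). For $n>h$, that entry may be untransmitted or undefined, and (9) follows the verbal description in [1]. Example 1 shows that the literal formula is unsafe in this range.

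### D. Theoretical properties

Under Assumption 1 a round trip exists, and by (2) it occurs at a sending time. The main theorem of [1] needs nothing more from the network.

**Theorem 1** ([1, Theorem 1]). *Consider the closed loop (1), (2), (9)–(11), with any horizon, any $n\ge1$, any reference sequence, and any terminal set satisfying (6). Suppose that a round trip occurs at $t_0$ and that $\mathcal P(x_{t_0},r_{t_0})$ is feasible. Then, for all $t\ge t_0$, the problem $\mathcal P(\hat x_t,r_t)$ is feasible, $x_t\in\mathcal X$ and $u_t\in\mathcal U$.*

*Proof.* We show by induction on $t\ge t_0$ that
$$\mathcal P(\hat x_t,r_t)\ \text{is feasible}\qquad\text{and}\qquad x_t=\xi^{s_t}_t. \tag{12}$$
By (11), the pair $(x_t,u_t)$ then lies on a path, and Proposition 1 gives the constraints. At $t_0$, (12) holds because $\hat x_{t_0}=x_{t_0}$ and $s_{t_0}=t_0$.

Assume (12) from $t_0$ to $t-1$, and write $s=s_{t-1}$. By (11), $x_t=\xi^s_t$. Let $a=s$ if $\gamma_{t-1}=1$, and otherwise let $a\ge t_0$ be the last sending time before $t$. Then
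$$\hat x_t=\xi^a_t.$$
Indeed, in the first case $\hat x_t=x_t$. In the second, $\gamma_a=\dots=\gamma_{t-1}=0$ by (2), so (9) has run the law $\mu^a$ from $\hat x_a$. By Proposition 1, $\mathcal P(\hat x_t,r_t)$ is feasible.

If $\Theta_t=0$, then $s_t=s$ and (12) holds. If $\Theta_t=1$, then $a=s$. This is the definition of $a$ when $\gamma_{t-1}=1$. When $\gamma_{t-1}=0$, we have $q_t=q_a$ and hence $\Theta_t=\Theta_a\theta_t$, so $U_a$, the last packet sent before $t$, was accepted. Therefore $\xi^t_t=\hat x_t=\xi^s_t=x_t$, which is (12) with $s_t=t$. ∎

For tracking we add the conditions of [1, Assumption 3].

**Assumption 2.** The matrices $Q,R,T$ are positive definite, $A-BK$ has spectral radius less than one, and $P=(A-BK)^TP(A-BK)+Q+K^TRK$.

In [1], the reference is required to be an admissible steady state. We take this to mean admissible for the tightened set that the controller uses. Example 2 shows that the conclusion can fail otherwise.

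**Theorem 2** ([1, Theorem 2]). *In the setting of Theorem 1, let Assumptions 1 and 2 hold, let $H=[N]$, and let $\mathcal O$ be given by (7). If $r_t\equiv r$ and $(r,u_r)\in\mathcal S$ for some $u_r$, then $x_t\to r$. In particular, if Assumption 1 holds almost surely, then so does the convergence.*

*Proof.* Under the auxiliary law for a steady-state pair, the error $e=x-\bar x$ obeys $e^+=(A-BK)e$, and $u-\bar u=-Ke$. This has two consequences.

- (a) The stage costs from $x$ onward sum to $\|e\|_P^2$, by telescoping the equation for $P$. In particular, $P\succeq0$.
- (b) There is $\delta>0$ such that $(x,\bar x,\bar u)\in\mathcal O$ whenever $(\bar x,\bar u)\in\mathcal S$ and $\|e\|\le\delta$. This holds because the powers of $A-BK$ are bounded and $\mathcal S$ has a positive margin in $\mathcal X\times\mathcal U$.

Put $e_t=x_t-\bar x_{s_t}$ and $d_t=\bar x_{s_t}-r$. Let $J_t$ be $\|d_t\|_T^2$ plus the sum of all stage costs along the path of $U_{s_t}$ from time $t$ onward. By (12) and (a), $J_t$ is the cost of the feasible point of $\mathcal P(x_t,r)$ given by Proposition 1. When $\Theta_t=1$, that point is the minimizer.

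Advancing along a path removes the current stage cost, and accepting a packet replaces a feasible point by an optimal one. Hence
$$0\le J_{t+1}\le J_t-\|e_t\|_Q^2.$$
It follows that $e_t\to0$. Also $d_t$ is bounded, since $\|d_t\|_T^2\le J_t$.

Fix $\varepsilon\in(0,1)$ so small that $\varepsilon(2P+T)\preceq T$ and $\varepsilon\|d_t\|\le\delta/2$ for all $t$. Let $t$ be a round-trip time with $\|e_t\|\le\delta/2$; note that $\Theta_t=1$. The pair $(1-\varepsilon)(\bar x_t,\bar u_t)+\varepsilon(r,u_r)$ lies in $\mathcal S$, and the error of $x_t$ from it is $e_t+\varepsilon d_t$. By (b), using the auxiliary law for this pair from the first step is feasible. Optimality and (a) give
$$
\begin{aligned}
J_t&\le\|e_t+\varepsilon d_t\|_P^2+(1-\varepsilon)^2\|d_t\|_T^2\\
&\le2\|e_t\|_P^2+(1-\varepsilon)\|d_t\|_T^2\ \le\ 2\|e_t\|_P^2+(1-\varepsilon)J_t,
\end{aligned}
$$
where the second inequality uses $2\varepsilon P\preceq(1-\varepsilon)T$.

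Thus $\varepsilon J_t\le2\|e_t\|_P^2$ for infinitely many $t$. Since $J_t$ is nonincreasing, $J_t\to0$. Hence $d_t\to0$, and $x_t-r=e_t+d_t\to0$. ∎

## VI. Examples

**Example 1 (the estimator for $n>h$).** Take $A=B=K=Q=R=T=1$, $P=0$, $H=[1,1]$, $n=2$ and $r=3$. Let $\mathcal X=[-1,1]$ and $\mathcal U=[-2,2]$, and use (7) with $\lambda=0.9$. Then $\bar u=0$, and (5b) reads $|z_1|\le1$, $|\bar x|\le0.9$. For $0\le x\le0.9$, the minimizer of $\mathcal P(x,3)$ is
$$\bar x=0.9,\qquad v_0=\tfrac23(0.9-x),\qquad v_1=0.$$
Let $x_0=0$, $\gamma_{-1}=\theta_0=\theta_2=1$ and $\gamma_1=0$. The plant reaches $x_1=0.6$ and then, under the auxiliary law, $x_2=0.9$. An estimator that applies the untransmitted input $v_1$ obtains $\hat x_2=0.6$. The packet $U_2$ is accepted, so $u_2=0.2$ and $x_3=1.1\notin\mathcal X$. The estimator must therefore use the actuator's law, as (9) does.

**Example 2 (tightening and the reference).** The following plant is taken from [8, Sec. 3]. Let $x_{t+1}=2x_t+u_t$ and $\mathcal U=[-1,1]$, and choose $\mathcal X=[-2,2]$, $K=2$ and $\mathcal O=\mathcal O_\infty$. The problem is feasible at $x_{t_0}=1$, with the steady-state pair $(1,-1)$. No admissible inputs bring the state below $1$, so the admissible reference $r=0$ is never approached. Theorem 2 therefore fails without tightening.

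With tightening, the proof that $e_t\to0$ makes no use of the condition on $r$. Any limit of $x_t$ thus lies in the projection of $\mathcal S$ onto the state space, which is closed. So the condition on $r$ in Theorem 2 is also necessary.

## VII. Conclusions

In the scheme of [1], read as in Remark 1, the estimate always lies on the path of an earlier packet, and the plant changes path only at a point that both paths share. Recursive feasibility and constraint satisfaction follow for all horizons, sending periods and losses after a feasible round trip. Under the hypotheses of Theorem 2, the cost remaining along the current path also proves tracking. Like [1], we make no convergence claim for non-uniform horizons, where the cost of a window need not equal this remaining cost.
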